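# A SHORT PROOF OF THE ARROW-BARANKIN-BLACKWELL THEOREM FOR WEAKLY COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a real Hausdorff locally convex space be ordered by a closed convex cone with a bounded base. Fu Wantao proved that every efficient point of a weakly compact convex set is then a limit, in the original topology, of positive proper efficient points. We prove this theorem by one minimization and two separations. The approximating point is obtained directly, as a minimizer of a linear functional plus a seminorm.

**Keywords** Efficient point, Positive proper efficient point, Bounded base, Separation theorem, Density.

**2020 MR Subject Classification** 52A07, 46N10, 90C29.

The theorem of Arrow, Barankin and Blackwell [1] dates from 1953. It says that each efficient point of a compact convex subset of $\mathbb R^n$, for the coordinatewise order, can be approximated by points at which a strictly positive linear functional attains its minimum over the set. In 1988, Jahn [2] obtained norm approximation for weakly compact convex sets in a normed space ordered by a Bishop-Phelps cone. Petschke [3] passed to closed convex cones with a bounded base, and Gallagher and Saleh [4] gave another approach. In 1994, answering a question of Jahn, Fu [5] extended the result for such cones to Hausdorff locally convex spaces. More recently, Daniilidis, De Bernardi and Miglierina [6] showed that norm approximation can fail in $\ell^2$ with its usual cone, which has no bounded base.

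Fu's proof uses dilating cones (see also [7]). The shortest form of this method known to us is sketched for Banach spaces in [6, Theorem 2.1 and Corollary 2.4]. One builds a family of larger pointed cones shrinking to the given cone, and applies an existence theorem to choose an efficient point for each of them. One then proves that these points converge weakly, upgrades the convergence by means of the bounded base, and supports the set at each point by separation. In 2009, Bourass and Lafhim [8] replaced the dilating cones by Bishop-Phelps cones, under a relaxed compactness hypothesis, but their result concerns Banach spaces.

This paper proves Fu's theorem in its full generality without a family of cones, an existence theorem for efficient points, or a net. Given a neighbourhood of an efficient point, we write down one convex function whose minimizers over the set are positive proper efficient points lying in that neighbourhood. The sources of the ingredients are given after the proof.

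We begin with the notation, which follows [5].

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$, and $C\subset X$ is a closed convex cone. The closure $\mathrm{cl}$ refers to the original topology of $X$. A *base* of $C$ is a nonempty convex set $B$ with

$$0\notin \mathrm{cl}(B),\qquad C=\{tb: t\ge 0,\ b\in B\}.$$

The set of strictly positive functionals is

$$C^{\#}=\{f\in X^*: f(c)>0 \text{ for all } c\in C\setminus\{0\}\}.$$

For $A\subset X$, the sets of *efficient points* and of *positive proper efficient points* are, respectively,

$$E(A,C)=\{x\in A: A\cap(x-C)=\{x\}\},$$

$$PS(A)=\{y\in A: \text{some } f\in C^{\#} \text{ satisfies } f(y)\le f(a) \text{ for all } a\in A\}.$$

Both sets move with $A$ under translation. Also $PS(A)\subset E(A,C)$, because $f(y-c)<f(y)$ whenever $f\in C^{\#}$ and $c\in C\setminus\{0\}$.

Only the following textbook facts will be used.

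**Lemma 1.** *Let $A\subset X$ be nonempty, convex and weakly compact.*

(i) *If $F$ is a nonempty closed convex set disjoint from $A$, there are $g\in X^*$ and $\alpha\in\mathbb R$ with $g(z)<\alpha<g(a)$ for all $z\in F$, $a\in A$.*

(ii) *Every continuous convex function $\varphi:X\to\mathbb R$ attains its minimum on $A$.*

(iii) *If $G$ is a nonempty open convex set disjoint from $A$, there is $f\in X^*$ with $f(z)<f(a)$ for all $z\in G$, $a\in A$.*

**Proof.** Closed convex sets are weakly closed [9, Theorem 3.12]. Hence (i) is the strict separation theorem [9, Theorem 3.4(b)] in the weak topology. For the same reason $\varphi$ is weakly lower semicontinuous, which gives (ii). Part (iii) is the separation theorem for an open convex set [9, Theorem 3.4(a)]. ∎

We can now prove the main theorem.

**Theorem 1** (Fu [5, Theorem 2]). *Suppose that the closed convex cone $C$ in the real Hausdorff locally convex space $X$ has a bounded base. If $A\subset X$ is nonempty, convex and weakly compact, then*

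$$E(A,C)\subset \mathrm{cl}(PS(A)).$$

**Proof.** Translate a given efficient point to $0$, so that $A\cap(-C)=\{0\}$. Let $p$ be a continuous seminorm. The sets $\{p<1\}$, as $p$ varies, form a neighbourhood base at $0$, so it suffices to find $y\in PS(A)$ with $p(y)<1$.

Multiplying a bounded base by a small positive number, we obtain a base $B$ with $p\le 1$ on $B$. The closed convex set $-\mathrm{cl}(B)$ lies in $(-C)\setminus\{0\}$, so it is disjoint from $A$. Separate the two sets by Lemma 1(i). Since $0\in A$, the separating level $\alpha$ is negative, and we rescale it to $-1$. This gives $g\in X^*$ with

$$g(a)>-1\quad (a\in A),\qquad g(b)>1\ge p(b)\quad (b\in B). \tag{1}$$

By Lemma 1(ii), the continuous sublinear function

$$\varphi=g+p$$

attains its minimum on $A$ at some point $y$. From $\varphi(y)\le\varphi(0)=0$ and (1),

$$p(y)\le -g(y)<1. \tag{2}$$

The open convex set $G=\{z\in X:\varphi(z)<\varphi(y)\}$ is disjoint from $A$. It contains $y-tb$ for all $t>0$ and $b\in B$, since by (1)

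$$\varphi(y-tb)\le\varphi(y)+t\,\bigl(p(b)-g(b)\bigr)<\varphi(y).$$

Lemma 1(iii) therefore gives $f\in X^*$ with

$$f(y)-t f(b)<f(a)\qquad (a\in A,\ b\in B,\ t>0). \tag{3}$$

Taking $a=y$ in (3) shows that $f>0$ on $B$, so $f\in C^{\#}$. Letting $t\to0$ in (3) shows that $f(y)\le f(a)$ for all $a\in A$. Thus $y\in PS(A)$, and (2) completes the proof. ∎

In a normed space, the choice $p=\|\cdot\|/\varepsilon$ gives the theorem of Jahn [2] and Petschke [3] in the following form.

**Theorem 2.** *Let $X$ be a real normed space, $C\subset X$ a closed convex cone with a bounded base, and $A\subset X$ a weakly compact convex set. For each $\bar x\in E(A,C)$ and each $\varepsilon>0$ there is $y\in PS(A)$ with $\|y-\bar x\|<\varepsilon$.*

The ingredients of the proof have earlier sources. Shrinking the base and separating it from the set is the opening move of [6, Theorem 3.2(i)], where it is used to prove strict maximality in Banach spaces. Perturbing a linear functional by a norm and then separating goes back to Bishop and Phelps [10] and to Brøndsted and Rockafellar [11]. The passage from $\varphi$ to $f$ is the usual optimality argument of convex minimization. Functions of the form $g+p$ underlie Kasimbeyli's conic scalarization [12] and its seminorm version [13]. They appear in density theorems for nonconvex sets in normed spaces, with other notions of proper efficiency, in [14] and [15]. The closest earlier work in aim is [8], of which we have seen only the abstract.

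What is offered here is the way these ingredients are combined, which we have not found elsewhere. The base is scaled to the prescribed seminorm before $g$ is chosen. The first half of (1) then places the minimizer of $g+p$ near the efficient point, and the second half makes the supporting functional strictly positive.
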